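# The Price of Short-Circuiting in Approximate Aggregation Queries with Expensive Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation queries over unstructured data often filter on several predicates, each computed by a costly model or a human labeler. Query engines stop evaluating a record as soon as the value of its filter is known. For exact queries, this short-circuiting can never hurt. We ask whether it can hurt when only an approximate aggregate is required.

It can, and we determine by how much. For a conjunction or disjunction of $m$ predicates, every short-circuiting algorithm may need $(1-o(1))\ln m$ times the optimal oracle budget. This happens with equal costs and at every fixed selectivity. Conversely, for all costs and all dependence between predicates, one evaluation order with subsampling between predicates is within a factor $\ln m+\ln\ln m+O(1)$ of optimal. For independent predicates, the classical rank order with suitable subsampling is exactly optimal. We also give an efficient planner within a constant factor of the best short-circuiting algorithm, and a logarithmic bound for arbitrary Boolean filters.

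## 1 Introduction

An analyst studying a highway may want to count the frames that show a vulnerable road user:

```sql
SELECT COUNT(*) FROM video
WHERE has_cyclist(frame) OR has_pedestrian(frame)
```

Each predicate calls an expensive oracle, so the count is estimated from a sample. ABae, due to Kang et al. [1], uses cheap proxies to decide which records to sample. Its extension to several predicates merges the proxies into one score and treats the whole filter as one oracle. This leaves a second decision open: which predicates should be called on a sampled record?

One part of the answer seems clear. Once a frame is known to contain a cyclist, it matches the filter, and paying to look for a pedestrian appears pointless.

However, suppose that matches are rare and the two oracles cost the same. Suppose also that half of the matching frames satisfy both predicates, with the rest split evenly. Call one oracle at random. If it says no, record $0$. If it says yes, call the other oracle as well, and record $2$ divided by the number of satisfied predicates. This estimate is unbiased. It abandons every undecided frame and keeps paying for every decided one. Yet the best short-circuiting algorithm needs a 24% larger budget to reach the same error (Section 5). The extra call reveals how likely the frame was to be found, and hence how many unseen matches it stands for.

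We call the ratio of the best short-circuiting budget to the best unrestricted budget the *price of short-circuiting*. The main difficulty in bounding it is that an unrestricted algorithm may mix exponentially many decision trees and pool their answers. We show how to round any such mixture to a single evaluation order, at a logarithmic loss in cost and no loss in expected variance.

We make the following contributions:

1. We prove that the worst-case price for conjunctions and disjunctions of $m$ predicates is $(1+o(1))\ln m$ (Theorem 2).
2. For independent predicates, we prove that the price is $1$ and give the optimal algorithm explicitly (Theorem 1).
3. We show that a greedy order is within a constant factor of every short-circuiting algorithm, and hence within $O(\log m)$ of every algorithm (Theorem 3).
4. We show that the price is $O(\log m)$ for every Boolean filter with polynomially bounded cost ratios (Theorem 4).

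## 2 Overview and Query Semantics

### 2.1 Overview

**Target setting.** There are $m\ge2$ predicates, and calling predicate $i$ on a record costs $c_i>0$. All other computation is free. We study the leading term of the mean squared error (MSE) as the budget grows.

**Proxies.** As in ABae, proxies divide the records into strata, from which we draw independent samples. We work with `COUNT` in one stratum and combine strata in Section 3.3.

### 2.2 Query Formalism

Let $Z\in\{0,1\}^m$ be the predicate outcomes of a random record, with law $\nu$. Predicate $i$ *passes* if $Z_i=1$ and *fails* otherwise. We assume that every outcome has positive probability, however small. The filter is a nonconstant Boolean function $F$, and the target is $P=\mathbb E F(Z)$.

A *plan* is a randomized procedure that adaptively calls oracles on one record and returns a number $\hat F$ with

$$\mathbb E[\hat F\mid Z=z]=F(z)\qquad\text{for every }z.$$

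A plan may be tuned to $\nu$, but it is unbiased on every dataset. Let $C$ be its expected cost and $V$ its variance under $\nu$. Averaging it over $B/C$ records costs $B$ in expectation and gives MSE $CV/B$. The budget needed for a given error is therefore proportional to $CV$.

A plan is *short-circuiting* if it makes no call after the answers determine $F$. Let $\mathcal E$ be the infimum of $CV$ over all plans, and $\mathcal E_{\rm sc}$ the infimum over short-circuiting plans. The price of short-circuiting is $\mathcal E_{\rm sc}/\mathcal E$. Proposition 3 shows that bias and adaptivity across records improve neither quantity.

Except in Sections 4.1 and 4.7, we take $F=Z_1\cdots Z_m$. Disjunctions follow by complementing the predicates and the filter. A selective disjunction thus corresponds to $P$ near $1$.

## 3 Algorithm Description and Query Processing

We describe a short-circuiting plan, and then a plan that continues after a failure.

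| Symbol | Description |
|---|---|
| $L$ | A list of distinct predicates |
| $P_L$ | Probability that all of $L$ pass |
| $c(L)$ | Expected cost of calling $L$ in order until a failure |
| $P_j$ | Probability that the first $j$ predicates of an order pass, with $P_0=1$ |
| $\Delta_j$ | $P_{j-1}-P_j$ |
| $C_j$ | $\sum_{i\le j}c_iP_{i-1}$ |

**Table 1:** Notation. Once an order is fixed, predicates are numbered along it.

### 3.1 Cascades

**Formal description.** A *cascade* consists of an order and rates $1=n_1\ge\dots\ge n_m>0$. It draws $u$ uniformly from $[0,1]$ and calls predicate $j$ if $u\le n_j$ and all earlier predicates passed. With $M_j=Z_1\cdots Z_j\,P/P_j$, it returns

$$\hat F=P+\sum_{j=1}^m\frac{\mathbf 1\{u\le n_j\}}{n_j}(M_j-M_{j-1}).$$

This is a randomized telescoping sum [2], and it is unbiased because $M_0=P$ and $M_m=F$. The $M_j$ form a martingale with $\mathbb EM_j^2=P^2/P_j$, so

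$$C=\sum_j n_jc_jP_{j-1},\qquad V=P^2\sum_j\frac1{n_j}\Big(\frac1{P_j}-\frac1{P_{j-1}}\Big).\tag{1}$$

Scaling all rates leaves $CV$ unchanged, so we drop the normalization $n_1=1$. Let $\mathcal E_{\rm cas}$ be the infimum of $CV$ over cascades. Then $\mathcal E\le\mathcal E_{\rm sc}\le\mathcal E_{\rm cas}$.

> **Algorithm 1: Greedy cascade**
> 1. For $j=1,\dots,m$, place next the remaining predicate that minimizes $r_j=c_j/\Delta_j$.
> 2. Form the least concave majorant of the points $(C_j,\,1/P_j-1)$, $0\le j\le m$. Its linear pieces divide the predicates into consecutive *blocks*.
> 3. Set the rate in each block to the square root of its slope.

The algorithm uses $O(m^2)$ selectivities. Steps 2 and 3 are a known allocation rule [3], whose short proof we include.

**Proposition 1.** *For a fixed order, these rates minimize $CV$.*

*Proof.* Let $v_j=1/P_j-1/P_{j-1}$, and let $\hat v_j$ be the corresponding increments of the majorant. The partial sums of $\hat v$ dominate those of $v$, and the totals agree. Since $1/n_j$ is nondecreasing, $\sum v_j/n_j\ge\sum\hat v_j/n_j$. Cauchy–Schwarz gives $CV\ge P^2\big(\sum_j\sqrt{c_jP_{j-1}\hat v_j}\big)^2$. The stated rates give equality in both steps. ∎

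### 3.2 Audits

The second plan applies the coverage estimator of Karp, Luby and Madras [4] after a short screening step.

> **Algorithm 2: Audit, with a positive integer parameter $l\le\sqrt m$**
> 1. Call predicates $1,\dots,l^2$. If any fails, return $0$.
> 2. Run $l^3$ independent *probes*. A probe calls a uniformly random predicate and sets $Y=0$ if it passes. Otherwise, it calls uniformly random predicates, with replacement, until $l$ more failures occur. It then sets $Y$ to the number of these further calls divided by $l$.
> 3. Return $1$ minus the average of the values $Y$.

If no predicate fails, a probe makes one call and gives $Y=0$. If $K\ge1$ predicates fail, the moments of the negative binomial distribution give

$$\mathbb E[Y\mid Z]=1,\qquad \mathbb E[Y^2\mid Z]\le\Big(1+\frac1l\Big)\frac mK,\qquad \mathbb E[\text{calls}\mid Z]=1+l.\tag{2}$$

In particular, Algorithm 2 is unbiased.

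### 3.3 Combining Strata

Suppose that stratum $k$ holds a fraction $W_k$ of the records, the statistic has a known value $f_k$ there, and its plan has $CV=E_k$. Neyman allocation estimates the per-record `SUM` with MSE $\big(\sum_kW_k|f_k|\sqrt{E_k}\big)^2/B$. For `AVG` with answer $\mu$, the same formula holds to first order, with $f_k$ replaced by $f_k-\mu$ divided by the overall selectivity. An approximation factor that holds in every stratum therefore holds for the whole query.

## 4 Theoretical Analysis

We first set up a tool for lower bounds and solve the independent case. We then state and prove the main theorem, and finish with two extensions.

### 4.1 Notation and Preliminaries

Write $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\langle f,f\rangle$. A *tree* $T$ is a deterministic adaptive rule for calling distinct predicates on one record. It need not determine $F$. Let $c(T)$ be its expected cost, and let $\Pi_T$ denote conditional expectation given its answers. For a conjunction, the short-circuiting trees are exactly the lists.

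A *certificate* for a class of trees is a function $s$ with $\mathbb Es=0$ and $\|\Pi_Ts\|^2\le c(T)$ for every $T$ in the class. The next two propositions are standard arguments from optimal design [5] and minimax estimation [6].

**Proposition 2.** *$\mathcal E$ is the maximum of $\langle s,F\rangle^2$ over certificates for all trees. It is attained by a plan that draws a nonempty tree at random and returns a function of that tree and its answers. The same holds for $\mathcal E_{\rm sc}$ and short-circuiting trees.*

*Proof.* Given its random choices, a plan is a tree $T$. For any certificate,

$$|\langle s,F\rangle|=\big|\mathbb E[(\Pi_Ts)(\hat F-P)]\big|\le\sqrt{CV}.$$

Conversely, let $\mathcal K$ be the convex hull, over nonempty trees in the class, of the sets $\{g:\Pi_Tg=g,\ \mathbb Eg=0,\ c(T)\|g\|^2\le1\}$. It is compact and symmetric, with support function $s\mapsto\max_T\|\Pi_Ts\|/\sqrt{c(T)}$ on mean-zero functions. Some tree in the class evaluates $F$, so there is a least $\lambda$ with $F-P\in\lambda\mathcal K$. A supporting hyperplane within the span of $\mathcal K$ gives a certificate with $\langle s,F\rangle=\lambda$.

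We can also write $F-P=\sum_Tg_T$, where $\Pi_Tg_T=g_T$ and $\sum_T\sqrt{c(T)}\|g_T\|\le\lambda$. Run $T$ with probability $w_T\propto\|g_T\|/\sqrt{c(T)}$ and return $P+g_T/w_T$. This plan has $CV\le\lambda^2$. ∎

**Proposition 3.** *Consider any algorithm that spends at most $B$. It may be biased, adapt across records, and revisit them. As $B\to\infty$, its worst MSE over laws within total variation distance $O(B^{-1/3})$ of $\nu$ is at least $(1-o(1))\mathcal E/B$. If it never calls an oracle on a record whose filter value is determined, the same bound holds with $\mathcal E_{\rm sc}$.*

*Proof.* Take an optimal certificate $s$, and let $\nu_\theta=(1+\theta s)\nu$ for $|\theta|\le\delta=B^{-1/3}$. The target is $P+\theta\langle s,F\rangle$, and the score of a full record is $s_\theta=s/(1+\theta s)$. There are finitely many trees, so $\|\Pi_Ts_\theta\|^2\le(1+o(1))c(T)$ uniformly, with both sides computed under $\nu_\theta$.

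The score of the transcript is the sum, over records, of the conditional expectation of $s_\theta$ given that record's answers. It is a martingale along the calls, so the Fisher information is the expected sum of its squared increments. Fix the random choices and all records but one. The algorithm then acts on that record as a tree $T$, whose calls contribute $\|\Pi_Ts_\theta\|^2$. Summing over records bounds the information by $I=(1+o(1))B$.

By the van Trees inequality [6], every estimator of $\theta$ has MSE at least $1/(I+\pi^2/\delta^2)$ somewhere in $[-\delta,\delta]$. Multiplying by $\langle s,F\rangle^2$ proves the claim. ∎

### 4.2 Optimal Plans with Independent Predicates

Suppose that the predicates pass independently within the stratum, with probabilities $p_i$. Algorithm 1 then sorts them by the *rank* $\rho_i=c_i/(1-p_i)$, as in exact query processing [7]. We regard each block $A$ as a list in this order.

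**Theorem 1.** *For independent predicates, Algorithm 1 is optimal among all plans, and*

$$\mathcal E=\mathcal E_{\rm cas}=P^2\Big(\sum_{\text{blocks }A}\sqrt{c(A)\,(1/P_A-1)}\Big)^2.$$

*Proof.* Substituting the rates into (1) gives the stated value. For the lower bound, let $F_A=\prod_{i\in A}Z_i$ and

$$s=\sum_As_A,\qquad s_A=\sqrt{c(A)}\,\frac{F_A-P_A}{\sqrt{P_A(1-P_A)}}.$$

Then $\langle s,F\rangle^2$ also equals the stated value. It remains to show that $s$ is a certificate.

By independence, a call changes the conditional expectation of only one $s_A$. Martingale increments are orthogonal, so $\|\Pi_Ts\|^2=\sum_A\|\Pi_Ts_A\|^2$. Fixing the outcomes outside $A$ turns $T$ into a tree on $A$, and costs add over blocks. It therefore suffices to prove $\|\Pi_Ts_A\|^2\le c(T)$ for trees on one block $A$.

Let $L$ be the list that such a tree calls when everything passes. Then $c(T)\ge c(L)$ and $\Pi_TF_A=\mathbf 1\{L\text{ passes}\}P_A/P_L$. With $\kappa=c(A)/(1/P_A-1)$, this gives $\|\Pi_Ts_A\|^2=\kappa(1/P_L-1)$. We must show that

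$$c(L)\ge\kappa\,(1/P_L-1).\tag{3}$$

For prefixes of $A$, (3) holds because their points lie below the majorant. For a general $L$, choose consecutive prefixes $A'$ and $A''$ with $P_{A''}\le P_L\le P_{A'}$. Let $\rho$ be the rank of the last predicate of $A''$.

The quantity $c(L)+\rho P_L$ is the expected rank of the first failing predicate in $L$, counted as $\rho$ if none fails. It is therefore at least $\mathbb E\min\big(\{\rho\}\cup\{\rho_i:i\in A,\ Z_i=0\}\big)$. Both $A'$ and $A''$ attain this bound. Hence $(P_L,c(L))$ lies on or above the segment joining $(P_{A'},c(A'))$ and $(P_{A''},c(A''))$. Both endpoints satisfy (3), and $x\mapsto1/x-1$ is convex, so $L$ satisfies (3). ∎

### 4.3 The Price of Short-Circuiting

**Theorem 2.**

*(a) Fix any $P\in(0,1)$. For every $m$, there is a law with selectivity $P$ such that, with unit costs, $\mathcal E_{\rm sc}\ge(1-o(1))\ln m\cdot\mathcal E$ as $m\to\infty$.*

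*(b) For every law and all costs,*

$$\frac{\mathcal E_{\rm cas}}{\mathcal E}\le\Big(1+\frac1{\ln m}\Big)^2\ln(1+m+m\ln m)=\ln m+\ln\ln m+O(1).$$

The lower bound applies to all short-circuiting plans, including mixtures of orders. The upper bound uses only one order.

### 4.4 Proof of the Lower Bound

With probability $P$, let every predicate pass. Otherwise, choose $K$ uniformly from $\{1,\dots,m\}$ and let a uniformly random set of $K$ predicates fail.

If $K$ were uniform on $\{0,\dots,m\}$, the failures would be independent given a uniform random failure rate $x$. The first failure would then be at position $j$ with probability $\int_0^1x(1-x)^{j-1}dx=1/(j(j+1))$. Rescaling the outcomes with $K\ge1$ gives, for every order,

$$\Delta_j=\frac{(1-P)(m+1)}{m\,j(j+1)},\qquad P_j-P=\frac{(1-P)(m-j)}{m(j+1)}\le\frac1{j+1}.\tag{4}$$

**Short-circuiting plans.** We seek a certificate $s$ that depends only on $K$. Let $\sigma_j=\mathbb E[s\mid Z_1=\dots=Z_j=1]$. This is a combination of the values of $s$ at $K=0,\dots,m-j$, with a positive coefficient at $K=m-j$. The system is triangular, so we may prescribe

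$$\sigma_0=0,\qquad\sigma_j-\sigma_{j-1}=\sqrt{\Delta_j/P_j}.$$

By symmetry, the same values arise along every list. Given that the $j$th call is reached, it changes the conditional expectation of $s$ by a mean-zero amount with variance $(\sigma_j-\sigma_{j-1})^2P_j/\Delta_j=1$. Thus $\|\Pi_Ls\|^2=c(L)$ for every list $L$. Since $\langle s,F\rangle=P\sigma_m$, Proposition 2 gives

$$\mathcal E_{\rm sc}\ge P^2\Big(\sum_{j=1}^m\sqrt{\Delta_j/P_j}\Big)^2.\tag{5}$$

By (4), the $j$th term is at least $\sqrt{\frac{1-P}P}\cdot\frac1{j+1}\big(1-\frac1{2P(j+1)}\big)$. Hence $\mathcal E_{\rm sc}\ge(1-o(1))P(1-P)\ln^2m$.

**The audit.** Let $H_m=\sum_{j\le m}1/j$, so that $\mathbb E[m/K;\,K\ge1]=(1-P)H_m$. By (2) and (4), Algorithm 2 has

$$C\le l^2+l^3\Big(P+\frac{1+l}{l^2}\Big)\le l^3\Big(P+\frac3l\Big),\qquad V\le1+\frac{(1+1/l)(1-P)H_m}{l^3}.$$

Taking $l=\lceil(\ln m)^{1/4}\rceil$ gives $\mathcal E\le(1+o(1))P(1-P)\ln m$. This proves Theorem 2(a). ∎

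### 4.5 Proof of the Upper Bound

We attach an exponential clock to each tree of an optimal plan and order the predicates by these clocks. The cost of the resulting cascade is easy to bound. Its variance is a nonlinear function of the selectivities, and we control it with the following identity.

#### 4.5.1 An Identity for Exponential Clocks

**Proposition 4.** *Take finitely many independent exponential clocks with rates $w_T$ and real marks $h_T$. Let $X_t$ be the maximum of $0$ and the marks of the clocks that have rung by time $t$. Let $\beta(x)=\sum_Tw_T(h_T-x)_+$. For every $d>0$ and real $a$,*

$$\mathbb E\int_0^\infty\beta(X_t)^2\,dt=\sum_Tw_T(h_T)_+^2,\tag{6}$$

$$\mathbb E\int_0^\infty e^{-dt}\big(a+dX_t-\beta(X_t)\big)^2\,dt=\sum_Tw_T(h_T)_+^2+\frac{a^2}d.\tag{7}$$

*Proof.* The process $X_t$ is a finite Markov chain that jumps from $x$ to each $h_T>x$ at rate $w_T$. Let $\mathcal L$ be its generator, and put

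$$\Psi_1(x)=\sum_Tw_T(h_T-x)_+^2,\qquad\Psi_2(x)=(a+dx)^2/d.$$

Fix $x$, and let $S_k=\sum_{h_T>x}w_T(h_T-x)^k$ and $\alpha=a+dx$. Symmetrizing the double sum gives

$$\mathcal L\Psi_1(x)=\sum_{h_T,\,h_{T'}>x}w_Tw_{T'}(h_{T'}-h_T)_+^2-S_0S_2=(S_0S_2-S_1^2)-S_0S_2=-S_1^2.$$

Here $S_1=\beta(x)$. Also, $\Psi_1(X_t)=0$ once every clock has rung. Integrating the derivative of $\mathbb E\Psi_1(X_t)$ proves (6).

Next, $\mathcal L\Psi_2(x)=2\alpha S_1+dS_2$. For $\Psi=\Psi_1+\Psi_2$, it follows that

$$\mathcal L\Psi(x)-d\,\Psi(x)=-S_1^2+2\alpha S_1-\alpha^2=-(\alpha-S_1)^2.$$

Integrating the derivative of $e^{-dt}\,\mathbb E\Psi(X_t)$ proves (7). ∎

#### 4.5.2 The Variance of an Optimal Plan

Take the optimal plan of Proposition 2, with cost $C$ and variance $V$. It runs tree $T$ with probability $w_T>0$ and returns a value $y_T(Z)$. Let $L_T$ be the list that $T$ calls on the all-pass outcome $\mathbf 1$, and put $h_T=y_T(\mathbf 1)-P$. Unbiasedness at $\mathbf 1$ gives $\sum_Tw_Th_T=1-P$.

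For $z\ne\mathbf 1$, let $D_z$ be the set of trees whose list contains a predicate that fails in $z$. Define

$$d_z=\sum_{T\in D_z}w_T,\qquad a_z=1-\sum_{T\in D_z}w_Th_T.$$

Trees outside $D_z$ cannot distinguish $z$ from $\mathbf 1$. Unbiasedness at $z$ therefore forces $d_z>0$ and $\sum_{T\in D_z}w_T(y_T(z)-P)=-a_z$. Applying Cauchy–Schwarz within $D_z$ gives

$$V\ge P\sum_Tw_Th_T^2+\sum_{z\ne\mathbf 1}\nu(z)\Big(\sum_{T\notin D_z}w_Th_T^2+\frac{a_z^2}{d_z}\Big).\tag{8}$$

#### 4.5.3 Rounding to a Cascade

Give each tree an independent exponential clock $\xi_T$ of rate $w_T$, and set

$$t_i=\min\{\xi_T:i\in L_T\}.$$

Then $t_i$ is exponential with rate $N_i=\sum_{T:\,i\in L_T}w_T$. This rate is positive, since it equals $d_z$ for the outcome in which only $i$ fails.

Order the predicates by increasing $t_i$. Almost surely, tied predicates come from the same tree, and we order them as in its list. Use the rates $n_i=1/t_i$, and let $\tilde C$ and $\tilde V$ be the resulting values of (1).

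**Variance.** Let $U_t$ be the total probability of the outcomes $z\ne\mathbf 1$ for which no clock in $D_z$ has rung by time $t$. The predicates with $t_i\le t$ all pass with probability $P+U_t$. By (1),

$$\tilde V=P^2\int_0^\infty\Big(\frac1P-\frac1{P+U_t}\Big)dt=\int_0^\infty\frac{PU_t}{P+U_t}\,dt.$$

We have $PU/(P+U)=\min_b\{Pb^2+U(1-b)^2\}$. Define $X_t$ and $\beta$ from all the clocks, with marks $h_T$, and choose $b=\min\{1,\beta(X_t)\}$. Then

$$\tilde V\le P\int_0^\infty\beta(X_t)^2\,dt+\int_0^\infty U_t\,\big(1-\beta(X_t)\big)_+^2\,dt.$$

By (6), the expectation of the first term is at most the first term of (8).

For the second term, fix $z\ne\mathbf 1$. Define $X^z_t$ and $\beta^z$ from the clocks outside $D_z$. Since $(h_T-x)_+\ge h_T-x$ for $T\in D_z$,

$$1-\beta(x)\le a_z+d_zx-\beta^z(x).$$

The event that no clock in $D_z$ has rung by time $t$ has probability $e^{-d_zt}$ and is independent of $X^z$. On this event, $X_t=X_t^z$. The expected contribution of $z$ is therefore at most

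$$\nu(z)\,\mathbb E\int_0^\infty e^{-d_zt}\big(a_z+d_zX_t^z-\beta^z(X_t^z)\big)^2dt.$$

By (7), this is at most the term for $z$ in (8). Summing over $z$ gives

$$\mathbb E\tilde V=\mathbb E\int_0^\infty\frac{PU_t}{P+U_t}\,dt\le V.\tag{9}$$

**Cost.** For $i\in L_T$, let $q_{T,i}$ be the probability that all predicates before $i$ in $L_T$ pass. Then

$$C\ge\sum_Tw_T\,c(L_T)=\sum_ic_i\sum_{T:\,i\in L_T}w_Tq_{T,i}.$$

If $T$ attains the minimum defining $t_i$, the predicates before $i$ in $L_T$ also precede it in the cascade. Predicate $i$ then contributes at most $c_iq_{T,i}/t_i$ to $\tilde C$. The minimizing tree is independent of $t_i$ and equals $T$ with probability $w_T/N_i$.

For $R>m$, let $G$ be the event that $t_i\ge1/(RN_i)$ for every $i$. A union bound gives $\Pr(G)\ge1-m/R$. Since $e^{-x}\le1/(1+x)$,

$$\mathbb E\Big[\frac1{t_i};\ t_i\ge\frac1{RN_i}\Big]=N_i\int_{1/R}^\infty\frac{e^{-x}}x\,dx\le N_i\ln(1+R).$$

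Summing over $i$ gives $\mathbb E[\tilde C;\,G]\le C\ln(1+R)$.

**Combining the bounds.** Every realization has $\tilde C\tilde V\ge\mathcal E_{\rm cas}$. By Cauchy–Schwarz and (9),

$$\Big(1-\frac mR\Big)\sqrt{\mathcal E_{\rm cas}}\le\mathbb E\Big[\sqrt{\tilde C\tilde V};\,G\Big]\le\sqrt{\mathcal E\ln(1+R)}.$$

Taking $R=m(1+\ln m)$ proves Theorem 2(b). ∎

### 4.6 Analyzing the Greedy Order

The rounding above starts from an optimal plan, which may be very large. Algorithm 1 avoids this at the loss of a constant factor.

**Theorem 3.** *For every law and all costs, Algorithm 1 has $CV\le\min\{4/P^2,\,118\}\,\mathcal E_{\rm sc}$. In particular, $CV=O(\log m)\,\mathcal E$.*

*Proof.* Let $E_{\rm g}$ be the value of $CV$ for Algorithm 1. The greedy rule ensures that

$$\Pr(Z_1=\dots=Z_{j-1}=1,\ Z_i=0)\le c_i/r_j\qquad\text{for all }i,j.\tag{10}$$

In particular, $r_j$ is nondecreasing. Fix $J\in\{0,\dots,m\}$ and let $\Phi=\sum_{j>J}\sqrt{c_j\Delta_j}$.

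**A feasible choice of rates.** Let $n=\sqrt{P/C_J}$, with $n=\infty$ if $J=0$. Use rate $n$ for $j\le J$ and rate $\min\{n,(P_Jr_j)^{-1/2}\}$ for $j>J$. The cost in (1) is at most $nC_J+\sqrt{P_J}\,\Phi$. Since $P^2(1/P_j-1/P_{j-1})\le\Delta_j$, the variance is at most $P/n+\sqrt{P_J}\,\Phi$. By Proposition 1,

$$\sqrt{E_{\rm g}}\le\sqrt{PC_J}+\sqrt{P_J}\,\Phi.\tag{11}$$

**Late predicates.** Let $\phi(z)=\sqrt{r_j}$ if the first failure of $z$ in the greedy order is at $j>J$, and let $\phi(z)=0$ otherwise. Then $s=\Phi F/P-\phi$ has mean zero and $\langle s,F\rangle=\Phi$.

Given a list $L$, let $A_i$ be the event that its first failure is predicate $i$. Put $u_i=\Pr(A_i,\ \phi>0)$, so that $\sum_iu_i\le P_J-P$. By (10), $\Pr(Z_i=0,\ \phi\ge y)\le c_i/y^2$. Hence

$$e_i:=\mathbb E[\phi;\,A_i]\le\int_0^\infty\min\{u_i,\,c_i/y^2\}\,dy=2\sqrt{c_iu_i}.$$

Using Cauchy–Schwarz and $c(L)\ge P\sum_{i\in L}c_i$, we obtain

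$$\|\Pi_Ls\|^2=\sum_{i\in L}\frac{e_i^2}{\Pr(A_i)}+\frac{(\sum_{i\in L}e_i)^2}{P_L}\le\frac{4P_J}P\sum_{i\in L}c_i\le\frac{4P_J}{P^2}\,c(L).$$

Rescaling $s$ and applying Proposition 2 gives

$$\sqrt{P_J}\,\Phi\le(2P_J/P)\sqrt{\mathcal E_{\rm sc}}.\tag{12}$$

With $J=0$, (11) and (12) prove the bound $4/P^2$.

**Early predicates.** Now let $J$ be the first index with $P_J<4P$. In the construction of Section 4.5.3, let $\tau$ be the first time at which $U_t\le P$. Before $\tau$, the integrand in (9) exceeds $P/2$, so $\mathbb E\tau\le2V/P$.

The predicates with $t_i\le\tau$ form a list $L$ with $P_L\le2P$ and $c(L)\le\sum_{\xi_T\le\tau}c(L_T)$. Optional stopping gives $\Pr(\xi_T\le\tau)=w_T\,\mathbb E\min\{\xi_T,\tau\}\le w_T\,\mathbb E\tau$. Some realization therefore has $c(L)\le2\mathcal E/P$.

We compare the greedy order with this list by the histogram argument of [8]. Let $g(x)$ be the sum of $c_i$ over the predicates of $L$ that are reached with probability greater than $x$. Then $g$ is nonincreasing and $\int_0^1g=c(L)$.

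For $j\le J$, we have $P_{j-1}/2\ge P_L$. The predicates counted in $g(P_{j-1}/2)$ thus all pass with probability at most $P_{j-1}/2$. They reject at least half of the records that pass the first $j-1$ greedy predicates, so (10) gives $r_jP_{j-1}/2\le g(P_{j-1}/2)$. Therefore

$$C_J=\sum_{j\le J}\Delta_jr_jP_{j-1}\le2\int_0^1g(x/2)\,dx\le4c(L)\le8\mathcal E/P.$$

By (11) and (12), $E_{\rm g}\le(\sqrt8+8)^2\mathcal E_{\rm sc}\le118\,\mathcal E_{\rm sc}$. ∎

### 4.7 Analyzing Complex Predicates

**Theorem 4.** *Let $c_{\rm tot}=\sum_ic_i$ and $c_{\min}=\min_ic_i$. For every Boolean filter and every law,*

$$\mathcal E_{\rm sc}\le50\big(1+\ln(c_{\rm tot}/c_{\min})\big)\,\mathcal E.$$

*With unit costs, the worst-case price over all filters is therefore $\Theta(\log m)$.*

*Proof.* Take the optimal plan of Proposition 2. Its trees are nonempty, so $C\ge c_{\min}$. Consider independent runs of this plan on the *same* record. Let $M_n$ be the conditional expectation of $F$ given the trees and answers of the first $n$ runs. By unbiasedness, $F$ is determined once every tree has appeared, which takes finitely many runs in expectation.

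Draw an independent $N$ with $\Pr(N\ge n)=1/n$. Execute $N$ runs, caching answers, and return

$$P+\sum_{n\le N}n\,(M_n-M_{n-1}).$$

This is unbiased by telescoping. As soon as $F$ is determined, the current and all later $M_n$ equal $F$, so we stop calling oracles. The new plan is thus short-circuiting.

**Variance.** By orthogonality, the variance is

$$\sum_{n\ge1}n\,\mathbb E(M_n-M_{n-1})^2=\sum_{n\ge0}\mathbb E(F-M_n)^2.$$

The $n$th term is at most the error probability of any guess of $F$ from $n$ runs. Let $v_z=\operatorname{Var}(\hat F\mid Z=z)$. Given $Z=z$, rounding the mean of $k$ outputs errs with probability at most $4v_z/k$. For $n=1,2$, use one output. For $n\ge3$, take a majority over three groups of size $k=\lfloor n/3\rfloor$. The error probabilities sum to at most

$$8v_z+3\sum_{k\ge1}\min\{1,\,48v_z^2/k^2\}\le(8+6\sqrt{48})\,v_z\le50v_z.$$

The variance is therefore at most $\operatorname{Var}F+50\,\mathbb Ev_Z\le50V$.

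**Cost.** Given $Z=z$, suppose that one run calls predicate $i$ with probability $q$. The new plan calls it with probability at most

$$\sum_{n\ge1}\frac{q(1-q)^{n-1}}n\le q\ln(e/q).$$

The right side is concave in $q$. Jensen's inequality, with weights $\nu(z)c_i/c_{\rm tot}$, bounds the expected cost by $C\ln(e\,c_{\rm tot}/C)$. Multiplying the two bounds proves the inequality. The last claim follows from Theorem 2(a). ∎

### 4.8 Discussion

Theorem 2 determines the leading constant, but we do not know whether the $\ln\ln m$ term is needed. The constants in Theorems 3 and 4 are not optimized. Our plans are tuned to $\nu$, which in practice would be estimated from a separate pilot sample. Pilot errors cannot bias a plan, but we have not analyzed their effect on its efficiency. We also do not treat statistics that need their own oracle.

## 5 Evaluation

We report exact calculations, rather than experiments, to show the size of the effect for small $m$. We use the law of Section 4.4 with unit costs and $P\to1$, which describes a rare disjunction. We compare the limit of $CV/(1-P)$ for three plans.

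**Whole filter.** Evaluating the filter on every sampled record, with short-circuiting, gives $m$.

**Best short-circuiting plan.** In the limit, the lower bound (5) is attained by the cascade with $n_j\propto\sqrt{\Delta_j}$. Its value is $\frac{m+1}m\big(\sum_{j\le m}1/\sqrt{j(j+1)}\big)^2$.

**Full audit.** Call one random predicate and return $1$ if it passes. Otherwise, call all the others and return $1-m/K$. This gives $H_m$.

| $m$ | Whole filter | Best short-circuiting | Full audit | Price at least |
|---|---|---|---|---|
| 2 | 2 | 1.87 | 1.50 | 1.24 |
| 3 | 3 | 2.63 | 1.83 | 1.43 |
| 5 | 5 | 3.93 | 2.28 | 1.72 |
| 10 | 10 | 6.42 | 2.93 | 2.19 |

**Table 2:** Relative budgets for equal MSE. The first row is the example of Section 1.

The ratio in the last column is at least $(H_m-1)^2/H_m\ge H_m-2$. The worst-case price thus lies between $\ln m-O(1)$ and $\ln m+\ln\ln m+O(1)$.

## 6 Related Work

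**Approximate aggregation.** ABae [1] allocates an oracle budget across proxy strata. Our plans act within those strata. Quickr [9] uses a cost-based optimizer to place samplers inside query plans, and a cascade is a plan of this kind.

**Ordering expensive predicates.** For exact evaluation, the rank order is optimal under independence [7]. Under dependence, the greedy order is a 4-approximation [8, 10]. Greedy covering has also been analyzed for the entropy objective [11], a relative of the sum $\Phi$ in Theorem 3. Ünlüyurt [12] surveys sequential testing, and recent semantic query engines learn per-row evaluation orders [13]. These works determine the filter for each record, so calls after that point have no value. To our knowledge, the price of short-circuiting for estimation has not been bounded before.

**Monte Carlo estimators.** Weighting a hit by its inverse multiplicity is due to Karp, Luby and Madras [4]. Randomized telescoping and its optimal rates for a given sequence of approximations are developed in [2, 3]. We use both constructions. Our contribution is the comparison with all short-circuiting algorithms and with all unrestricted ones.

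**Design with several costly sources.** Proposition 2 is a form of Elfving's theorem [5]. Multilevel best linear unbiased estimators [14] and multiple-prediction-powered inference [15, 16] choose which subsets of models to query under a budget. They optimize over prescribed families of estimators and do not address stopping rules for a Boolean filter.

**Proof techniques.** With singleton blocks, the certificate in Theorem 1 gives a weighted form of the decision tree inequality of O'Donnell and Servedio [17]. Exponential clocks are a known rounding device [18]. Identity (6) is a discrete form of the fact that the identity minus Hardy's averaging operator is an isometry [19].

## 7 Conclusion

When a query asks only for an aggregate, an oracle call on an already decided record can be worth its cost. For conjunctions and disjunctions, forbidding such calls loses nothing under independence and a factor of $(1+o(1))\ln m$ in the worst case. A single order with subsampling achieves this factor, and the greedy order achieves it up to a constant.
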